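# The Cost of Sampling Order Statistics from Truncated Samples Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast samplers for $X_{(k,n)}$, the $k$th smallest of $n$ i.i.d. variables with distribution $F$, usually evaluate $F$, its density, or its inverse. We determine the cost of doing without these evaluations. In our model, $F$ is continuous and unknown, and the only access to it is an oracle that samples from $F$ truncated to an adaptively chosen interval. Let $\kappa=\min(k,n-k+1)$ and $K=\min(n,\kappa+\log\frac1\epsilon)$. For total variation error $\epsilon\le\frac14$, the optimal worst-case number of oracle calls is $\Theta(K\log^2(en/K))$. Exact sampling requires at least $n$ calls almost surely.

We also find leading constants. If $\kappa\to\infty$, $\epsilon\to0$ and $\log\frac1\epsilon=o(\kappa)$, the optimal number of calls is asymptotic to $\frac{\kappa}{1-p}\log^2\frac{e}{2p}$, where $p=\kappa/(n+1)$. For fixed $\kappa$, we characterize the limiting optimal error with $\tau\log^2n$ calls. The upper bounds come from last-particle splitting, run for a random number of steps whose distribution compensates for the noise of the splitting.

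## 1 Introduction

Simulations of failure times, auctions and queues often need one order statistic of a large sample, and drawing the whole sample is wasteful. The paper *Efficiently Sampling Order Statistics* [1] avoids this by bucketing. It first samples the interval that contains $X_{(k,n)}$ and then solves a small problem inside that interval. Given a black-box sampler for truncations of $F$, its direct sampling paradigm costs $O(\log n)$ per order statistic after preprocessing [1, §7.2.2].

The second stage of that method does not evaluate $F$, but the first stage needs the mass of every bucket. The variants in [1, §5.1] replace $F$ by an empirical distribution. They either assume a Lipschitz density, or evaluate the density and draw at least order $n^2$ samples.

We ask how efficient direct sampling can be when the truncated sampler is the only tool available. This is also the usual idealization in rare event simulation, where $X$ is the output of a complicated model whose distribution function is unknown.

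### 1.1 Our Contributions

Table 1 lists our results. In each row, the upper bound holds for every continuous $F$. The lower bound holds for every adaptive sampler that works for all continuous $F$ using only truncated samples. Cost is the worst-case number of oracle calls.

| Regime | Result | Theorems |
|---|---|---|
| All $n,k$ and $0\le\epsilon\le\frac14$ | $\Theta(K\log^2(en/K))$ calls | 4.3, 5.1 |
| $\kappa\to\infty$, $\epsilon\to0$, $\log\frac1\epsilon=o(\kappa)$ | $(1+o(1))\frac{\kappa}{1-p}\log^2\frac e{2p}$ calls | 4.2, 5.2 |
| Fixed $\kappa$ and $\tau$, with $\tau\log^2n$ calls | The limiting error solves a Gaussian deconvolution problem | 5.3 |
| $\epsilon=0$ | Exactly $n$ calls | 5.4 |

Table 1: Optimal costs, with $\kappa=\min(k,n-k+1)$, $p=\kappa/(n+1)$ and $K=\min(n,\kappa+\log\frac1\epsilon)$.

For example, the maximum costs $\Theta(\log^2n)$ calls at error $\frac14$, $\Theta(\log^3n)$ calls at error $\frac1n$, and $n$ calls at error zero. The median costs $(1-o(1))n$ calls at any vanishing error. So the $O(\log n)$ cost in [1] cannot be reached for any rank without further information about $F$.

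Section 2 discusses earlier work, and Section 3 defines the model and the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

The order statistic generators of Devroye 1986 [2], Hörmann and Derflinger 2002 [3], and [1] use analytic information about the distribution. In our model, the obvious method draws all $n$ variables. We know of no earlier sampler in this model with $o(n)$ calls and a total variation guarantee, nor of earlier lower bounds for this task.

The inner loop of our sampler is not new. It appears as nested sampling in Skilling 2006 [4] and as the last-particle algorithm in Guyader, Hengartner and Matzner-Løber 2011 [5]. The method of Huber and Schott 2014 [6] is closely related. These methods *estimate* a small tail probability $p$ to constant relative error with $O(\log^2\frac1p)$ conditional samples, and [5] also estimates quantiles. Bréhier, Lelièvre and Rousset 2015 [7] compare costs within a family of splitting algorithms. Walter 2017 [8] randomizes the number of steps to obtain unbiased estimates of a mean. Our task is to reproduce an entire distribution with exponentially small error, and the new ingredient is the distribution of the number of steps.

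Interval-conditional oracles are also studied in distribution testing by Canonne, Ron and Servedio 2015 [9]. Our lower bounds adapt several known ideas:

- The change of measure for adaptive experiments is standard; see Kaufmann, Cappé and Garivier 2016 [10].
- The perturbation in Theorem 5.2 is, after a change of variables, an extremal function of Vasyunin and Volberg 2014 [11] for the one-sided weak John–Nirenberg inequality. We reprove the property that we need.
- The averaging in Theorem 5.3 is the classical invariance argument associated with the convolution theorem of Hájek 1970 [12].
- Theorem 5.4 is related to the polynomial boundary condition for Bernoulli factories of Keane and O'Brien 1994 [13].

## 3 Overview

Let $F$ be an unknown continuous distribution function on $\mathbb R$, and let $F_{k,n}$ be the law of $X_{(k,n)}$. We write $\delta_{TV}(P,P')=\sup_A|P(A)-P'(A)|$. Logarithms are natural.

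**Definition 1.** *A call specifies an interval $B$, possibly unbounded. It returns a fresh sample from the conditional distribution $F_B$, or a failure symbol if $B$ has mass zero. A sampler is a randomized algorithm that makes calls adaptively, halts almost surely, and outputs a real number. Its error is the supremum, over continuous $F$, of the total variation distance between its output and $F_{k,n}$. It has budget $T$ if it never makes more than $T$ calls.*

We count only calls, and we allow exact real arithmetic.

**Definition 2.** *Given $n$, $k$ and $\epsilon$, let*

$$\kappa=\min(k,n-k+1),\qquad p=\frac{\kappa}{n+1},\qquad \ell=\log\frac{e}{2p},$$

$$T^*=\frac{\kappa\ell^2}{1-p},\qquad K=\min\Big(n,\ \kappa+\log\frac1\epsilon\Big).$$

Thus $p\le\frac12$ and $\ell\ge2(1-p)\ge1$. After reflecting the real line if necessary, the target is the $\kappa$th *largest* of the $n$ variables. We assume this from now on.

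Let $E_1,E_2,\dots$ be independent standard exponential variables, and let $\Gamma_j$ denote a Gamma$(j,1)$ variable. When $F=\mathrm{Exp}(1)$, Rényi's representation [14] says that the target has the law of

$$Y=\sum_{j=\kappa}^n\frac{E_j}{j}. \tag{1}$$

For general continuous $F$, the target has the law of $G(Y)$, where $G(t)=F^{-1}(1-e^{-t})$.

### 3.1 Solution Overview

The sampler has a discrete part and a continuous part. The discrete part draws a number of steps $J$ from a table that does not depend on $F$. The continuous part moves a population into the upper tail for $J$ steps and returns its median.

**Algorithm 1** Splitting sampler for the $\kappa$th largest value

**Require:** An odd population size $r=2h-1$ and a distribution for $J\in\mathbb N$.

**Ensure:** One real number, after $r+J$ calls.

1. Draw $J$, and draw a population of $r$ samples from $F$.
2. Repeat $J$ times: delete the smallest member $x$ and insert a sample from $F_{(x,\infty)}$.
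3. **return** the median of the population.

Even for fixed $J$ the output is random, and a larger population makes it less so. We take $r$ just large enough that this noise has slightly smaller variance than the target. We then choose the law of $J$ so that the two sources of randomness together reproduce the target.

## 4 Splitting Sampler

We first describe the output of Algorithm 1. Let $M=\sum_{j=h}^rE_j/j$, which has the law of the median of $r$ standard exponentials.

**Theorem 4.1.** *For every continuous $F$, the output of Algorithm 1 has the law of $G(Z)$. Here $Z=\Gamma_J/r+M$, and the two summands are independent.*

It therefore suffices to make $Z$ close to $Y$, a problem in which $F$ does not appear.

### 4.1 Discrete Problem Solution

Define

$$Q(s)=\frac{\mathbb E e^{-sY}}{\mathbb E e^{-sM}}=\prod_{j=\kappa}^n\Big(1+\frac sj\Big)^{-1}\prod_{j=h}^r\Big(1+\frac sj\Big).$$

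Matching Laplace transforms would require $\mathbb E(1+s/r)^{-J}=Q(s)$. We invert this relation on a bounded range of frequencies and discard the negative weights.

**Algorithm 2** Table initializer for the number of steps

**Require:** $n$, $\kappa$ and a slack $\eta\in(0,1]$, with $(1+\eta)T^*<n$ and $\kappa$ sufficiently large in terms of $\eta$.

**Ensure:** A population size $r$ and a distribution for $J$.

1. Let $r=2h-1$ be the least odd integer that is at least $(1+\eta/2)\kappa\ell/(1-p)$.
2. Set $a=\eta/10$, $\rho=a/512$ and $\beta=a^2\rho/13$.
3. Set $\mu=\mathbb EY-\mathbb EM$, $m_1=\lfloor r(\mu-\beta)\rfloor$ and $m_2=\lceil r(\mu+\beta)\rceil$.
4. For $m_1\le m<m_2$, set $\displaystyle w_m=\frac1{2\pi r}\int_{-\kappa\rho}^{\kappa\rho}Q(iy)\Big(1+\frac{iy}r\Big)^m\,dy$.
5. **return** $r$ and the law $\mathbb P(J=m+1)=q_m$, where $q_m\propto\max(w_m,0)$.

The weights are real by conjugate symmetry. The main work is to show that their negative part is exponentially small in $\kappa$, uniformly in $n$.

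### 4.2 Sampling Complexity Analysis

**Theorem 4.2.** *For every $\eta\in(0,1]$ there are $c>0$ and $\kappa_0$ such that, whenever $\kappa\ge\kappa_0$, some sampler has budget $(1+\eta)T^*$ and error at most $e^{-c\kappa}$.*

For a smaller rank or a smaller error, we first sample a less extreme order statistic and then sample the values above it directly.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $1\le k\le n$ and $0\le\epsilon\le\frac14$, some sampler has budget $CK\log^2(en/K)$ and error at most $\epsilon$.*

Both samplers use only comparisons and calls on half-lines or the whole line. We have not optimized the constants.

## 5 Lower Bounds

The following bounds allow arbitrary intervals and arbitrary computation with the sampled values.

### 5.1 The Optimal Rate

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following hold for all $1\le k\le n$.*

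*(i) An algorithm whose $R$ outputs are jointly within total variation distance $\frac14$ of $F_{k,n}^{\otimes R}$, for every continuous $F$, needs budget at least $cR\kappa\log^2(en/\kappa)$.*

*(ii) A sampler with error at most $\epsilon\le\frac14$ needs budget at least $cK\log^2(en/K)$.*

Part (i) shows that shared preprocessing cannot remove the cost when the outputs must be jointly accurate. The proof uses only exponential distributions, up to reflection, so assuming log-concavity does not help.

### 5.2 The Leading Constant

**Theorem 5.2.** *For every $\eta\in(0,1)$ there are $\epsilon_0>0$ and $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and a sampler makes at most $(1-\eta)T^*$ calls in expectation for every continuous $F$, then its error is at least $\epsilon_0$.*

With Theorem 4.2, this makes $T^*$ a sharp threshold. For $p=\frac12,\ 10^{-1},\ 10^{-2},\ 10^{-3}$, the ratio $T^*/(n+1)$ is about $1,\ 0.757,\ 0.244,\ 0.052$.

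For a fixed rank the target is not asymptotically Gaussian, and its shape enters the answer. Let $N$ be standard normal, and define

$$\Delta_\kappa(\tau)=\inf_W\ \delta_{TV}\big(W+\tau^{-1/2}N,\ -\log\Gamma_\kappa\big),$$

where $W$ ranges over real random variables independent of $N$.

**Theorem 5.3.** *Fix $\kappa\ge1$ and $\tau>0$. As $n\to\infty$, the infimum of the errors of samplers with budget $\tau\log^2n$ converges to $\Delta_\kappa(\tau)$.*

For the maximum, $\Delta_1(\tau)$ is the distance from the Gumbel law to the laws having a Gaussian convolution factor of variance $1/\tau$.

### 5.3 Exact Sampling

**Theorem 5.4.** *For every continuous $F$, a sampler with error zero makes at least $n$ calls almost surely.*

In particular, an exact sampler cannot beat drawing all $n$ variables, even in expectation.

## 6 Conclusion

With only truncated samples from an unknown continuous distribution, the worst-case cost of sampling an order statistic to error $\epsilon\le\frac14$ is $\Theta(K\log^2(en/K))$. Truncation gives large savings for approximate extremes. It gives no first-order saving for the median at vanishing error, and no saving at all for exact sampling. These bounds quantify what the bucket masses contribute to the method of [1].

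## 7 Appendix

### 7.1 Splitting Sampler

**Proof of Theorem 4.1.** First let $F=\mathrm{Exp}(1)$. Suppose the population consists of $r$ independent standard exponentials shifted by a level $x$. Its minimum exceeds $x$ by an exponential variable of rate $r$. By memorylessness, the excesses of the other members over this minimum are independent standard exponentials, independent of the past levels. So is the excess of the replacement. After $J$ steps the level is therefore $\Gamma_J/r$, and the median exceeds it by an independent copy of $M$.

For continuous $F$, the map $G$ is strictly increasing and $G(E_1)\sim F$. Hence $G(x+E_1)\sim F_{(G(x),\infty)}$, and applying $G$ to a run on $\mathrm{Exp}(1)$ gives a run on $F$. □

We now prepare the proof of Theorem 4.2. If $(1+\eta)T^*\ge n$, we draw all $n$ variables. Otherwise, since $T^*\ge(n+1)p/(1-p)$, we have $p<1/(2+\eta)$. Therefore

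$$\ell-1>\log(1+\eta/2)\ge\eta/3.$$

We use the parameters of Algorithm 2. Until the end of that proof, $\kappa$ is sufficiently large in terms of $\eta$. The constants $c>0$ and those in $O(\cdot)$ depend only on $\eta$ and may change from line to line.

We have $\beta\le\eta/100$, $h\ge\kappa$ and $\kappa\ell\le r\le5\kappa\ell$. Comparing sums with integrals gives

$$\mu=\ell-1+O(\kappa^{-1}),\qquad \operatorname{Var}Y=\frac{1-p}\kappa+O(\kappa^{-2}),\qquad\operatorname{Var}M=\frac1r+O(\kappa^{-2}). \tag{2}$$

Put $x_m=m/r-\mu$. For $m_1\le m\le m_2$,

$$|x_m|\le2\beta,\qquad 0\le\ell-1-2\beta\le\frac mr\le\ell-1+2\beta. \tag{3}$$

Also $x_{m_1}\le-\beta$ and $x_{m_2}\ge\beta$. For $|z|<1$, define

$$H_m(z)=\frac1\kappa\Big[m\log\Big(1+\frac{\kappa z}r\Big)+\sum_{j=h}^r\log\Big(1+\frac{\kappa z}j\Big)-\sum_{j=\kappa}^n\log\Big(1+\frac{\kappa z}j\Big)\Big].$$

This function is analytic and is real on the real axis. It satisfies $Q(s)(1+s/r)^m=e^{\kappa H_m(s/\kappa)}$.

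**Lemma 1.** *Let $m_1\le m\le m_2$. On the disk $|z|\le2\rho$ we have $|H_m'''|\le64$, $|H_m''|\le3$ and $\operatorname{Re}H_m''\ge3a/4$. Moreover, for real $|v|\le3\beta/a$ and $|y|\le\rho$,*

$$\operatorname{Re}H_m(v\pm i\rho)\le-\frac{a\rho^2}4, \tag{4}$$

$$\operatorname{Re}H_{m_2}\Big(-\frac\beta3+iy\Big)\le-\frac{\beta^2}6,\qquad \operatorname{Re}H_{m_1}\Big(\frac\beta3+iy\Big)\le-\frac{\beta^2}6. \tag{5}$$

*Proof.* For $|z|\le\frac12$ and $j\ge\kappa$ we have $|j+\kappa z|\ge j/2$. Since $m\le r\ell$ and $r\ge\kappa\ell$,

$$|H_m'''(z)|\le16\kappa^2\Big(\frac m{r^3}+2\sum_{j\ge\kappa}j^{-3}\Big)\le16(1+3)=64.$$

Next, $H_m(0)=0$ and $H_m'(0)=x_m$. By (2),

$$H_m''(0)=\kappa\Big(\operatorname{Var}Y-\operatorname{Var}M-\frac m{r^2}\Big)=1-p-\frac{\kappa(\ell+x_m)}r+O(\kappa^{-1}).$$

This is at most $2$. By the choice of $r$, it is at least

$$(1-p)\Big(1-\frac{1+2\beta}{1+\eta/2}\Big)-O(\kappa^{-1})\ge0.16\,\eta-O(\kappa^{-1})\ge a.$$

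On $|z|\le2\rho$, the second derivative differs from $H_m''(0)$ by at most $128\rho=a/4$. This proves the derivative bounds.

We apply Taylor's theorem horizontally and then vertically, using that $H_m'(v)$ is real. For $|v|,|y|\le\rho$ this gives

$$\operatorname{Re}H_m(v+iy)\le x_mv+\frac32v^2-\frac{3a}8y^2.$$

If $|v|\le3\beta/a$, then $|v|\le\rho$ and $x_mv+\frac32v^2\le20\beta^2/a^2\le a\rho^2/8$. This gives (4). In both cases of (5), $x_mv+\frac32v^2\le-\beta^2/3+\beta^2/6$. □

The next lemma shows that the weights are almost nonnegative.

**Lemma 2.** *We have $\sum_{m=m_1}^{m_2-1}\max(-w_m,0)=O(e^{-c\kappa})$.*

*Proof.* Write

$$w_m=\frac\kappa{2\pi ir}\int_{-i\rho}^{i\rho}e^{\kappa H_m(z)}\,dz.$$

Since $|H_m'(0)|\le2\beta$ and $H_m''\ge3a/4$ on $[-\rho,\rho]$, there is a real $v_0$ with $|v_0|\le3\beta/a$ and $H_m'(v_0)=0$. Move the contour to the vertical segment through $v_0$. By (4), the two horizontal segments contribute $O((\kappa/r)e^{-c\kappa})$.

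The vertical segment contributes a positive multiple of $\int_{-\rho}^\rho e^{\kappa D(y)}dy$, where $D(y)=H_m(v_0+iy)-H_m(v_0)$. This integral is real, and Lemma 1 gives

$$-\frac32y^2\le\operatorname{Re}D(y)\le-\frac{3a}8y^2,\qquad|\operatorname{Im}D(y)|\le11|y|^3.$$

Let $y_0=(11\kappa)^{-1/3}$, so that $\kappa^{-1/2}\le y_0\le\rho$. For $|y|\le y_0$ we have $\cos(\kappa\operatorname{Im}D(y))\ge\frac12$. Hence the integral is at least

$$e^{-3/2}\kappa^{-1/2}-2\rho\exp(-3a\kappa y_0^2/8),$$

which is positive for large $\kappa$. Thus $w_m\ge-O((\kappa/r)e^{-c\kappa})$. Summing over the at most $r$ values of $m$ proves the lemma. □

We also need the weights to have the correct transform at low frequencies.

**Lemma 3.** *Uniformly for imaginary $\zeta$ with $|\zeta|\le\kappa\rho/2$,*

$$\sum_{m=m_1}^{m_2-1}w_m(1+\zeta/r)^{-m-1}=Q(\zeta)+O(e^{-c\kappa}).$$

*Proof.* Put $U=(r+s)/(r+\zeta)$. Summing a geometric series shows that the left side equals

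$$\frac1{2\pi i}\int_{-i\kappa\rho}^{i\kappa\rho}Q(s)\,\frac{U^{m_2}-U^{m_1}}{s-\zeta}\,ds.$$

The integrand is analytic on the rectangle $|\operatorname{Re}s|\le\kappa\beta/3$, $|\operatorname{Im}s|\le\kappa\rho$. Let $L_-$ and $L_+$ be the paths from $-i\kappa\rho$ to $i\kappa\rho$ along the left and right halves of its boundary.

Move the whole integral to $L_-$, and then move the term containing $U^{m_1}$ to $L_+$. The second move crosses the pole $s=\zeta$, at which $U=1$. The result is

$$Q(\zeta)+\frac1{2\pi i}\int_{L_-}\frac{Q(s)U^{m_2}}{s-\zeta}\,ds-\frac1{2\pi i}\int_{L_+}\frac{Q(s)U^{m_1}}{s-\zeta}\,ds.$$

Since $|1+\zeta/r|\ge1$, we have $|Q(s)U^m|\le e^{\kappa\operatorname{Re}H_m(s/\kappa)}$. By (4) and (5), both numerators have modulus at most $e^{-c\kappa}$. The paths have length $O(\kappa)$ and stay at distance at least $c\kappa$ from $\zeta$. □

**Proof of Theorem 4.2.** By (3), the number of calls is at most

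$$r+m_2\le r\ell(1+2\beta)\le\big((1+\eta/2)T^*+2\ell\big)(1+\eta/50)\le(1+\eta)T^*,$$

where the last step uses $\ell\le T^*/\kappa$.

Lemma 3 at $\zeta=0$ gives $\sum w_m=1+O(e^{-c\kappa})$. With Lemma 2, this shows that $q$ is well defined and that $\sum|q_m-w_m|=O(e^{-c\kappa})$. Multiplying Lemma 3 by $\mathbb Ee^{-\zeta M}$, we obtain

$$|\mathbb Ee^{-iyZ}-\mathbb Ee^{-iyY}|=O(e^{-c\kappa})\qquad(|y|\le\kappa\rho/2). \tag{6}$$

We next bound the higher frequencies. Given $J$, the variable $Z$ is a sum of $\nu=J+h$ independent exponentials with rates at most $r$. We have $\nu\ge\kappa$, and (3) gives $\nu\ge r(\ell-\frac12-2\beta)\ge r\ell/3$. By Bernoulli's inequality and $r\le5\kappa\ell$,

$$|\mathbb E(e^{-iyZ}\mid J)|\le\Big(1+\frac{y^2}{r^2}\Big)^{-\nu/2}\le\Big(1+\frac{\nu y^2}{\kappa r^2}\Big)^{-\kappa/2}\le\Big(1+\frac{y^2}{15\kappa^2}\Big)^{-\kappa/2}.$$

The last expression also bounds $|\mathbb Ee^{-iyY}|$, by the terms $\kappa\le j\le2\kappa-1$ of (1). Its integral over $|y|>\kappa\rho/2$ is at most $\pi\sqrt{15}\,\kappa\,(1+\rho^2/60)^{1-\kappa/2}$. Together with (6), Fourier inversion shows that the densities satisfy $\|f_Z-f_Y\|_\infty=O(e^{-c\kappa})$.

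Finally, $-\log(1-x)-x\le x^2$ for $|x|\le\frac12$. Therefore

$$\log\mathbb Ee^{\pm\kappa(Y-\mathbb EY)/4}\le\sum_{j\ge\kappa}\Big(\frac{\kappa}{4j}\Big)^2\le\frac\kappa8,$$

and $\mathbb P(|Y-\mathbb EY|>1)\le2e^{-\kappa/8}$. It follows that

$$\delta_{TV}(Y,Z)=\int(f_Y-f_Z)_+\le2\|f_Y-f_Z\|_\infty+2e^{-\kappa/8}\le e^{-c\kappa}.$$

Theorem 4.1 transfers this bound to every continuous $F$. □

**Proof of Theorem 4.3.** Take $c$ and $\kappa_0$ from Theorem 4.2 with $\eta=1$, and set $\kappa'=\lceil K\max(2,\kappa_0,1/c)\rceil$. If $\kappa'>(n+1)/2$, then $n=O(K)$ and we draw all $n$ variables.

Otherwise $K=\kappa+\log\frac1\epsilon$. Use Theorem 4.2 to sample the $\kappa'$th largest value $x$ with error at most $e^{-c\kappa'}\le\epsilon$. Then draw $\kappa'-1$ samples from $F_{(x,\infty)}$ and return the $\kappa$th largest of them.

Given that the true $\kappa'$th largest value is $x$, the larger values form an i.i.d. sample from $F_{(x,\infty)}$. So the second step adds no error. The number of calls is at most $4\kappa'\log^2(en/K)+\kappa'$. □

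### 7.2 Lower Bounds

On exponential distributions, a truncated sample carries no more information than an ordinary one.

**Lemma 4.** *Consider an algorithm with budget $T\in\mathbb N$, and let $P_\lambda$ be its output law on the exponential distribution with rate $\lambda$. The output can be generated from $T$ independent $\mathrm{Exp}(\lambda)$ variables by a randomized map that does not depend on $\lambda$. Consequently, for $0<\theta\le\frac12$ and every event $A$,*

$$P_1(A)^2\le e^{2T\theta^2}P_{1-\theta}(A). \tag{7}$$

*Proof.* Intersect each queried interval with $(0,\infty)$. Whether it has mass zero does not depend on $\lambda$. If its endpoints are $u<v$, take a fresh $E\sim\mathrm{Exp}(\lambda)$ and answer $u+(E\bmod(v-u))$, or $u+E$ when $v=\infty$. The answer has density proportional to $e^{-\lambda x}$ on $(u,v)$, as required.

The likelihood ratio of $\mathrm{Exp}(1)$ to $\mathrm{Exp}(1-\theta)$ has second moment $(1-\theta^2)^{-1}\le e^{2\theta^2}$ under the latter law. Cauchy–Schwarz on the $T$-fold product gives (7). □

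**Proof of Theorem 5.1.** (i) Let $T$ be the budget. Considering two distributions with disjoint supports shows that $T\ge1$.

The average of $R$ independent copies of $Y$ has mean $\bar y=\mathbb EY$ and variance $\sigma^2$, where

$$\bar y\ge\log\frac{n+1}\kappa\ge\frac13\log\frac{en}\kappa,\qquad\sigma^2\le\frac2{R\kappa}.$$

Set $\theta=8\sigma/(\bar y+4\sigma)$. It suffices to show $T\ge c/\theta^2$, which is clear when $\theta>\frac12$.

Otherwise, let $A$ be the event that the average output is at most $\bar y+4\sigma$. At rate $1-\theta$ each target has the law of $Y/(1-\theta)$, and $(1-\theta)(\bar y+4\sigma)=\bar y-4\sigma$. Chebyshev's inequality gives

$$P_1(A)\ge\frac{15}{16}-\frac14,\qquad P_{1-\theta}(A)\le\frac1{16}+\frac14.$$

By (7), $e^{2T\theta^2}\ge121/80$, as needed.

(ii) If $K\le5000\kappa$, use (i) with $R=1$. Otherwise put $L=K/512$. Then

$$\max(\kappa,9)\le L\le n/512,\qquad\epsilon\le e^{-L}.$$

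Let $x=\log(8n/L)$ and $\theta=(\log64)/x\le\frac12$. Let $A$ be the event that the output is at most $x$. The target is at most $x$ exactly when fewer than $\kappa$ of the $n$ variables exceed $x$.

At rate $1$, each variable exceeds $x$ with probability $L/(8n)$. So

$$P_1(A)\ge\Big(1-\frac L{8n}\Big)^n-e^{-L}\ge\frac12e^{-L/4}.$$

At rate $1-\theta$, the number of exceedances is binomial with mean $8L$. Chernoff's bound gives $P_{1-\theta}(A)\le e^{-49L/16}+e^{-L}\le2e^{-L}$.

By (7), $e^{2T\theta^2}\ge e^{L/2}/8\ge e^{L/4}$. Hence $T\ge L/(8\theta^2)\ge cK\log^2(en/K)$. □

Changing the exponential rate gives the right order, but the sharp constant for general $p$ needs a different perturbation. Put $b=\ell-1=\log\frac1{2p}$. In exponential coordinates, the extremal function from [11] is

$$\psi(t)=\min(t,b)+2\cdot1_{t>\log(1/p)},\qquad t>0.$$

**Lemma 5.** *If $E\sim\mathrm{Exp}(1)$, then $\mathbb E\psi(E)=1$, and $\operatorname{Var}(\psi(E)\mid u<E<v)\le1$ whenever $0\le u<v\le\infty$.*

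*Proof.* Given $E>b$, the variable $\psi(E)$ is uniform on $\{b,b+2\}$. It then has the same first two moments as $E$. Below $b$, the two variables agree. Thus $\mathbb E\psi(E)=1$, and

$$\mathbb E\big((\psi(E)-u-1)^2\mid E>u\big)=1\qquad(0\le u\le b). \tag{8}$$

There are three cases.

- If $u\ge b$, then $\psi$ takes values in $\{b,b+2\}$ on the interval, so its variance is at most $1$.
- If $v\le\log\frac1p$, then $\psi$ is $1$-Lipschitz on the interval. The conditional variance of $E$ is $1-d^2/\sinh^2d\le1$, where $d=(v-u)/2$.
- If $u<b$ and $v>\log\frac1p$, then $(\psi(t)-u-1)^2=(b-u+1)^2\ge1$ for $t\ge v$. Removing this region cannot increase the average in (8). The remaining average bounds the variance. □

**Proof of Theorem 5.2.** Suppose the claim fails for some $\eta$. Then there is a sequence of instances with $\kappa\to\infty$, and samplers with expected cost at most $(1-\eta)T^*$ whose errors tend to zero.

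For $\theta\ge0$, let $F^\theta$ have density proportional to $e^{\theta\psi(t)-t}$ on $(0,\infty)$. For an interval $B$ of positive mass, let $\Lambda_B(\theta)=\log\mathbb E(e^{\theta\psi(E)}\mid E\in B)$. Since $0\le\psi\le2\ell$, the density of $F_B^\theta$ with respect to $F_B^0$ is at most $e^{2\theta\ell}$. Lemma 5 therefore gives $\Lambda_B''(\theta)\le e^{2\theta\ell}$, and

$$\mathrm{KL}(F_B^0\,\|\,F_B^\theta)=\Lambda_B(\theta)-\theta\Lambda_B'(0)\le\tfrac12\theta^2e^{2\theta\ell}.$$

Let $P^\theta$ be the output law on $F^\theta$. For every event $A$, the chain rule and data processing give

$$P^0(A)\log\frac1{P^\theta(A)}-\log2\le\tfrac12(1-\eta)T^*\theta^2e^{2\theta\ell}. \tag{9}$$

If the number of calls is unbounded, apply these rules to the event of halting within $t$ calls with output in $A$, and let $t\to\infty$.

Fix $z>1$. Set $s=\sqrt{(1-p)/\kappa}$ and $\theta=z^2s/\ell$, so that $T^*\theta^2=z^4$ and $\theta\ell\to0$. Define $x$ by $e^{-x}=p(1-zs)$, and let $A=(-\infty,x]$.

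Beyond $x$ we have $\psi=\ell+1$. Also $\log\mathbb Ee^{\theta\psi(E)}=\theta+O(\theta^2)$. So the mass of $(x,\infty)$ under $F^\theta$ is

$$p(1-zs)e^{\theta\ell+O(\theta^2)}=p\big(1+(z^2-z)s+o(s)\big).$$

Let $\Phi$ be the standard normal distribution function. For fixed $\gamma$, the central limit theorem shows that a $\mathrm{Binom}(n,p(1+\gamma s+o(s)))$ variable is less than $\kappa$ with probability tending to $\Phi(-\gamma)$. Since the errors vanish,

$$P^0(A)\to\Phi(z),\qquad P^\theta(A)\to\Phi(z-z^2)\le e^{-(z^2-z)^2/2}.$$

Taking limits in (9) gives

$$\tfrac12\Phi(z)(z^2-z)^2-\log2\le\tfrac12(1-\eta)z^4.$$

This is false for large $z$. □

**Proof of Theorem 5.3.** The variable $e^{-Y}$ has law $\mathrm{Beta}(\kappa,n-\kappa+1)$. Hence the density of $Y-\log n$ converges locally uniformly to that of $-\log\Gamma_\kappa$. By a change of variables and Scheffé's lemma, both

$$Y-\log n\qquad\text{and}\qquad(\log n)\log\frac Y{\log n} \tag{10}$$

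converge to $-\log\Gamma_\kappa$ in total variation. Similarly, by Stirling's formula, $(\Gamma_j-j)/\sqrt j$ and $\sqrt j\log(\Gamma_j/j)$ converge to $N$ in total variation.

*Upper bound.* Fix a bounded $W$ and $0<\tau'<\tau$. Run Algorithm 1 with odd $r\sim\tau'\log n$ and $J=\lfloor r(\log(n/2)+W)\rfloor$. This uses $(\tau'+o(1))\log^2n$ calls.

Uniformly in the value of $W$, we have $J/r^2\to1/\tau'$ and $J/r-\log(n/2)-W\to0$. Also $M\to\log2$ in probability. Conditioning on $W$ and $M$ shows that $Z-\log n$ converges in total variation to $W+N/\sqrt{\tau'}$.

By (10), the limiting error is at most $\delta_{TV}(W+N/\sqrt{\tau'},-\log\Gamma_\kappa)$. Now let $\tau'\uparrow\tau$ and take the infimum over $W$. Bounded variables suffice because their laws are dense in total variation.

*Lower bound.* Consider a sampler with budget $T=\lfloor\tau\log^2n\rfloor$ and error $\epsilon$, run on exponential distributions. Replacing nonpositive outputs by $1$ does not increase its error on them. By Lemma 4 and sufficiency of the sum, the output $V$ is a randomized function of $S=\Gamma_T/\lambda$, by a map that does not depend on $\lambda$.

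Take $\lambda=e^{-\xi}$, where $\xi$ is uniform on $[-d,d]$ and independent of $\Gamma_T$. Then $W=\log V-\log S$ is a randomized function of $\xi+\log\Gamma_T$. Moreover,

$$W+\log\Gamma_T=\log V-\xi$$

is within $\epsilon$ of $\log Y$ in total variation, because this holds conditionally on each value of $\xi$.

The pair $(\xi+\log\Gamma_T,\Gamma_T)$ is within $\mathbb E|\log\Gamma_T|/(2d)$ of the independent pair $(\xi,\Gamma_T)$. Apply the same randomized function to $\xi$, and take $d$ large. This gives a variable $W'$, independent of $\Gamma_T$, with

$$\delta_{TV}(W'+\log\Gamma_T,\ \log Y)\le\epsilon+1/n.$$

Apply the map $y\mapsto(\log n)(y-\log\log n)$ to both variables. The second becomes the second variable in (10). The first becomes $(\log n)\log(\Gamma_T/T)$ plus an independent variable. Since $(\log n)\log(\Gamma_T/T)\to N/\sqrt\tau$ in total variation, we get $\Delta_\kappa(\tau)\le\epsilon+o(1)$, uniformly over samplers. □

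**Proof of Theorem 5.4.** Fix a continuous $F$ and a rational $x$ with $F(x)<1$. Let $A_x$ be the event that the output is at most $x$ while fewer than $k$ oracle answers are at most $x$.

For $\gamma\in(0,1)$, define $w=\gamma$ on $(-\infty,x]$ and $w=1$ elsewhere. Let $F^{(\gamma)}$ be the continuous distribution proportional to $w\,dF$. It has the same null intervals as $F$. On any other interval $B$, the density of $F_B^{(\gamma)}$ with respect to $F_B$ is $w/\int w\,dF_B\ge w$.

Every finite transcript in $A_x$ therefore has likelihood ratio at least $\gamma^{k-1}$. Since the sampler is exact on $F^{(\gamma)}$,

$$\gamma^{k-1}\,\mathbb P_F(A_x)\le F^{(\gamma)}_{k,n}(x)\le\binom nk\Big(\frac\gamma{1-F(x)}\Big)^k.$$

Letting $\gamma\to0$ gives $\mathbb P_F(A_x)=0$.

Almost surely, the run is finite and its output $V$ satisfies $F(V)<1$. So there is a rational $x>V$ with $F(x)<1$ and no answer in $(V,x]$. It follows that, almost surely, at least $k$ answers are at most $V$. By reflection, at least $n-k+1$ answers are at least $V$.

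The sampled values are almost surely distinct, so at most one answer is counted twice. There are thus at least $k+(n-k+1)-1=n$ calls. □

### 7.3 Closing Remarks

Three questions remain open.

- For fixed $\kappa$, Theorems 4.3, 5.1 and 5.3 imply $\Delta_\kappa(\tau)=e^{-\Theta(\tau)}$ as $\tau\to\infty$. We do not know the constant in the exponent.
- Our tight dependence on $\epsilon$ concerns worst-case budgets. The expected number of calls may have a smaller order when $\log\frac1\epsilon$ is much larger than $\kappa$.
- Our lower bounds allow no evaluations of $F$ or its density. Determining the cost with a few such evaluations would connect these results to the bucketing algorithms of [1].
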